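# A Projection Proof of Convergence for the Reference-Governed Distributed Safe Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shangguan, Xiao, Yang and Guan proved that a reference-governed safe gradient flow keeps the outputs of a nonlinear multi-agent system safe and steers them to optimal agreement. Their hypotheses include a compact invariant set, quadratic tracking estimates, a strongly regular quadratic program (QP), a dissipative value function and a small-gain condition. We give an elementary proof of their theorem, without sensitivity theory or QP multipliers. Strong regularity is used only through strict feasibility, which keeps the limit references off the safety boundary. The governor therefore eventually projects onto a convex set containing a fixed ball, and convergence follows from two properties of such a projection. Under an explicit gain condition, the aggregate cost replaces the value function. The original gain condition is covered by the same proof with one estimate changed. In both cases the original margin-compatibility conditions and the convexity of the feasible set can be dropped. The proof also shows that the hypotheses hold only if the optimum satisfies every safety constraint strictly.

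*Key words:* Safe gradient flow; Reference governor; Dynamic safety margin; Output agreement.

## 1 Introduction

Feedback optimization places an optimization algorithm in closed loop with a plant, so that the plant settles at an optimal operating point [2]. In a network, the target is often a common output value that minimizes a sum of local costs. When the outputs are constrained, one must show that the constraints hold during the transient and that enforcing them does not obstruct convergence.

One approach feeds a gradient flow to the plant input and proves stability by adding the cost to a Lyapunov function of the plant [3, 4]. The safe gradient flow of Allibhoy and Cortés [5] filters the gradient through control barrier function (CBF) constraints and decreases the cost on the feasible set. Delimpaltadakis et al. [6] combine it with high-order CBFs and obtain stability results for optima in the interior of the state constraints.

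A second approach governs the reference of a pre-stabilized plant by dynamic safety margins (DSMs) [7], which can serve as CBFs [8]. For a single plant, Nakano, Garone and Notomista [9] observe that the zero reference velocity is always feasible. The projection inequality then makes their potential decrease, and they add this potential to the tracking Lyapunov function. Their argument does not apply directly to a network with an agreement constraint, since that constraint excludes the zero velocity whenever the references disagree.

Shangguan, Xiao, Yang and Guan [1] introduced the network governor studied here. The proof of their main result, [1, Theorem 2], is the only one known to us. It compares the implemented QP with an ideal QP by sensitivity analysis, rewrites the tracking estimate in terms of the ideal flow, and couples it to the ideal value function. A separate theorem, based on QP multipliers and a compatibility condition on the DSMs, identifies the limit points as KKT points.

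This paper shows that a projection argument suffices. The descent inequality and its combination with the tracking energy come from [9]. The new step is Lemma 2, which makes them available for the network. Our contributions are the following.

- For a bounded trajectory with quadratic tracking estimates, we show that strict feasibility of the ideal QP forces the barrier constraints eventually to admit a fixed ball of velocities.
- Adding a gain condition, we deduce convergence and optimality in one step. The condition may be that of [1], or an explicit one that involves neither the value function nor the sensitivity of the QP.
- We recover [1, Theorem 2] in full, without DSM compatibility or convexity of the feasible set. We also show that its hypotheses exclude optima at which a safety constraint is active.

**Notation.** Subscript $i$ denotes the block of agent $i$, and unsubscripted vectors are stacked. The agreement subspace is $\mathcal A:=\{1_N\otimes r:r\in\mathbb R^p\}$, and $P$ is the orthogonal projection onto it. We use Barbalat's lemma [11, Lemma 8.2]: a uniformly continuous, integrable function on $[T,\infty)$ tends to zero.

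## 2 Output Agreement under a Reference Governor

This section recalls the setting of [1] and fixes the constants that enter the gain conditions.

### 2.1 Network and objectives

There are $N$ agents. Agent $i$ has an output $y_i\in\mathbb R^p$, a cost $c_i$ and finitely many safety constraints $\eta_{ik}(y_i)\ge0$. Let $L$ be the Laplacian of the communication graph and $L_\otimes:=L\otimes I_p$.

**Assumption 1 (Graph).** The graph is strongly connected and weight-balanced, so that $\ker L_\otimes^\top=\mathcal A$.

**Assumption 2 (Costs and constraints).** All $c_i$ and $\eta_{ik}$ are $C^1$. Each $c_i$ is strongly convex with Lipschitz gradient.

Put $\mathcal G_i:=\{r:\eta_{ik}(r)\ge0\text{ for all }k\}$ and $C(g):=\sum_i c_i(g_i)$. The static problem is

$$
\min\ \sum_i c_i(r)\quad\text{s.t.}\quad r\in\mathcal S:=\bigcap_i\mathcal G_i. \tag{1}
$$

A point $g=1_N\otimes r$ with $r\in\mathcal S$ is a KKT point if there are $\mu$ and $\lambda_{ik}\ge0$ such that $\lambda_{ik}\eta_{ik}(r)=0$ and $\nabla c_i(r)+(L_\otimes\mu)_i=\sum_k\lambda_{ik}\nabla\eta_{ik}(r)$ for all $i,k$.

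### 2.2 Tracking layer and margins

With its tracking controller in place, agent $i$ obeys $\dot\chi_i=F_i(\chi_i,g_i)$ and $y_i=h_i(\chi_i)$, where $g_i$ is its reference.

**Assumption 3 (Tracking layer).** The map $F_i$ is continuous and $h_i$ is locally Lipschitz. A continuous map $\chi_i^\star$ on $\mathcal G_i$ satisfies $F_i(\chi_i^\star(g_i),g_i)=0$ and $h_i(\chi_i^\star(g_i))=g_i$. Write $e_i:=\chi_i-\chi_i^\star(g_i)$. There are a $C^1$ function $V_i(\chi_i,g_i)\ge0$ and open domains $\mathcal D_i(g_i)\ni\chi_i^\star(g_i)$ such that, for each frozen $g_i\in\mathcal G_i$:

- on $\mathcal D_i(g_i)$, the function $V_i$ lies between two class-$\mathcal K$ functions of $\|e_i\|$;
- solutions starting in $\mathcal D_i(g_i)$ stay there, do not increase $V_i$, and converge to $\chi_i^\star(g_i)$.

The energy thresholds are

$$
\begin{aligned}
\Gamma_{ik}^{\mathsf S}(g_i)&:=\inf\{V_i(\xi,g_i):\xi\in\mathcal D_i(g_i),\ \eta_{ik}(h_i(\xi))=0\},\\
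\Gamma_i^{\mathsf D}(g_i)&:=\inf\{V_i(\xi,g_i):\xi\in\partial\mathcal D_i(g_i)\}.
\end{aligned} \tag{2}
$$

The DSMs are $\mathsf M_{ik}^{\mathsf S}:=\Gamma_{ik}^{\mathsf S}-V_i$ and $\mathsf M_i^{\mathsf D}:=(1-\varepsilon_{iD})\Gamma_i^{\mathsf D}-V_i$, where $\varepsilon_{iD}\in(0,1)$. At the references considered, each DSM is either finite and $C^1$, or equal to $+\infty$ and omitted from the governor.

For $g_i\in\mathcal G_i$ we have (cf. [1, Proposition 1])

$$
\Gamma_{ik}^{\mathsf S}(g_i)>0\iff\eta_{ik}(g_i)>0,\qquad \Gamma_i^{\mathsf D}(g_i)>0. \tag{3}
$$

Indeed, if $\eta_{ik}(g_i)=0$, then $\xi=\chi_i^\star(g_i)$ is admissible in the first infimum and gives the value zero. In the other cases the admissible points stay a positive distance from $\chi_i^\star(g_i)$. The lower class-$\mathcal K$ bound, which extends to $\partial\mathcal D_i(g_i)$ by continuity, then makes the infimum positive.

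### 2.3 The governor and its trajectories

Call the functions $\eta_{ik}(g_i)$, $\mathsf M_{ik}^{\mathsf S}$ and $\mathsf M_i^{\mathsf D}$ the *barriers*. Each barrier $B$ has a rate $\alpha_B>0$ and a *slack*

$$
s_B(\chi,g):=\nabla_\chi B^\top F+\alpha_BB .
$$

Let $q(\chi)$ be the stack of the measured gradients $\nabla c_i(y_i)$, and let $\alpha_c>0$. The governor is $\dot g=\rho^\star(\chi,g)$, where

$$
\begin{aligned}
\rho^\star(\chi,g):=\arg\min_\rho\ &\tfrac12\|\rho+q\|^2\\
\text{s.t. }\ &L_\otimes^\top(\rho+\alpha_cg)=0,\\
&s_B+\nabla_gB^\top\rho\ge0\quad\text{for every barrier }B.
\end{aligned} \tag{4}
$$

The *ideal QP* at $g$ is (4) with $\chi=\chi^\star(g)$, and its solution is $\rho^{\rm id}(g)$. We fix a closed-loop trajectory, meaning a locally absolutely continuous solution on $[0,\infty)$ along which (4) is feasible. Differential inequalities are understood almost everywhere.

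**Assumption 4 (Trajectory).** All barriers are nonnegative at $t=0$. The trajectory stays in a compact set $\Omega$ on which $g_i\in\mathcal G_i$, $\chi_i\in\mathcal D_i(g_i)$ and, for some $w_i,v_i>0$,

$$
\nabla_{\chi_i}V_i^\top F_i\le-w_i\|e_i\|^2,\qquad \|\nabla_{g_i}V_i\|\le v_i\|e_i\|. \tag{5}
$$

Assumptions 1–4 come from [1]. We have spelled out the continuity of the data and the fact that $\Omega$ lies in the Lyapunov domains, both of which the proof in [1] uses tacitly. The next assumption weakens the strong regularity required there; see Section 4.3.

**Assumption 5 (Strict feasibility).** If $(\chi,g)\in\Omega$ and $g\in\mathcal A$, then the ideal QP at $g$ has a feasible point at which all inequalities are strict.

Let $V_x:=\sum_iV_i$. By (5) and Young's inequality,

$$
\dot V_x\le-a_x\|e\|^2+b_x\|\rho^\star\|^2, \tag{6}
$$

with $a_x=(1-\varepsilon_x)\min_iw_i$ and $b_x=\max_iv_i^2/(4\varepsilon_xw_i)$ for any $\varepsilon_x\in(0,1)$. Any other positive constants satisfying (6) may be used. The Lipschitz properties of $\nabla c_i$ and $h_i$ give a constant $L_c$ with

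$$
\|q(\chi)-\nabla C(g)\|\le L_c\|e\|\quad\text{on }\Omega. \tag{7}
$$

Finally, let $\delta:=(I-P)g$. The equality in (4) says that $(I-P)\rho=-\alpha_c\delta$, so

$$
\delta(t)=\exp(-\alpha_ct)\,\delta(0). \tag{8}
$$

## 3 Safety and Slack of the Barrier Constraints

This section draws two consequences from the definition (2) of the thresholds. Neither requires a gain condition.

### 3.1 Transient output safety

**Lemma 1 (Safety).** *Under Assumptions 1–4, all barriers and all $\eta_{ik}(y_i)$ are nonnegative for $t\ge0$.*

**Proof.** The constraints in (4) give $\dot B\ge-\alpha_BB$, so $B\ge0$.

Suppose that $\eta_{ik}(y_i)<0$ at some time. Then $e_i\ne0$, so $0<V_i\le\Gamma_{ik}^{\mathsf S}(g_i)$, and $\eta_{ik}(g_i)>0$ by (3). Freeze the reference at this value. The frozen solution converges to $\chi_i^\star(g_i)$ within $\mathcal D_i(g_i)$, so it reaches $\eta_{ik}\circ h_i=0$ at a positive time. Along it $V_i$ is nonincreasing, with negative initial derivative by (5). Hence $V_i<\Gamma_{ik}^{\mathsf S}(g_i)$ at the crossing, contrary to (2). ∎

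### 3.2 A ball of admissible velocities

By (2), a state whose output lies on the safety boundary cannot be given a positive safety margin by moving the reference. Strict feasibility at a boundary reference would do exactly that.

**Lemma 2 (Uniform slack).** *Under Assumptions 1–5, all $\eta_{ik}(g_i)$ and all slacks are positive at every limit point of the trajectory. Consequently, there are $\varepsilon,T>0$ such that, for $t\ge T$, every $\rho$ with $\|\rho\|\le2\varepsilon$ satisfies the inequalities in (4).*

**Proof.** Let $(\bar\chi,\bar g)\in\Omega$ be a limit point. All barriers are nonnegative there, and $\bar g\in\mathcal A$ by (8).

Suppose that $\eta_{ik}(\bar g_i)=0$. Let $d$ be strictly feasible for the ideal QP at $\bar g$, and put $\xi:=\chi_i^\star(\bar g_i)$ and $g_i^\tau:=\bar g_i+\tau d_i$. Since $F_i(\xi,\bar g_i)=0$, every barrier of agent $i$ that vanishes at $(\xi,\bar g_i)$ has zero slack there, and hence a positive derivative in the reference direction $d_i$. For the barriers $\eta_{i\ell}$, this gives $g_i^\tau\in\mathcal G_i$ for small $\tau>0$. For $\mathsf M_{ik}^{\mathsf S}$, which vanishes by (3), it gives

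$$
V_i(\xi,g_i^\tau)<\Gamma_{ik}^{\mathsf S}(g_i^\tau).
$$

Moreover, $\xi\in\mathcal D_i(g_i^\tau)$ for small $\tau$. Indeed, $V_i(\cdot,g_i^\tau)$ tends to zero uniformly on the segment from $\chi_i^\star(g_i^\tau)$ to $\xi$, while $\Gamma_i^{\mathsf D}(g_i^\tau)\to\Gamma_i^{\mathsf D}(\bar g_i)>0$, so the segment misses $\partial\mathcal D_i(g_i^\tau)$. As $\eta_{ik}(h_i(\xi))=0$, the displayed inequality contradicts (2).

Thus all $\eta_{ik}(\bar g_i)$ are positive, and so are their slacks and, by (3), all thresholds. If $B$ is a DSM of agent $i$, then (5) gives

$$
s_B\ge w_i\|e_i\|^2+\alpha_BB
$$

at $(\bar\chi,\bar g)$. Both terms are nonnegative. If the first vanishes, then $V_i=0$ and the second is positive. Hence $s_B>0$.

By compactness of $\Omega$, the slacks along the trajectory are eventually bounded below by a positive constant. Since the gradients $\nabla_gB$ are bounded on $\Omega$, the last assertion follows. ∎

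## 4 Convergence Analysis via Projection

This section turns Lemma 2 into two inequalities for the governor and deduces the main theorem.

### 4.1 The governor as a projection

Enlarge $T$ so that $\alpha_c\|\delta\|\le\varepsilon$ for $t\ge T$. The velocities satisfying the equality in (4) are $z-\alpha_c\delta$ with $z\in\mathcal A$. On them the objective is $\frac12\|z+Pq\|^2$ plus a constant. Therefore

$$
\rho^\star=u-\alpha_c\delta,\qquad u\perp\delta, \tag{9}
$$

where $u$ is the projection of $-Pq$ onto a closed convex subset of $\mathcal A$. For $t\ge T$ this subset contains $\{z\in\mathcal A:\|z\|\le\varepsilon\}$, by Lemma 2. It follows that

$$
q^\top u\le-\|u\|^2,\qquad \min\{\|Pq\|,\varepsilon\}\le\|u\|\le\|Pq\|. \tag{10}
$$

The first inequality is the projection inequality $(u+Pq)^\top(z-u)\ge0$ at $z=0$, as in [9, Lemma 1]. It implies $\|u\|\le\|Pq\|$. For the lower bound, if $\|u\|<\varepsilon$, then $u$ is interior to the subset relative to $\mathcal A$, and so $u=-Pq$.

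### 4.2 Convergence and optimality

**Theorem 1 (Safe convergence to the optimum).** *Let Assumptions 1–5 hold, together with one of the following gain conditions.*

*(a) $b_xL_c^2<a_x$.*

*(b) $2b_x\ell_\rho^2(1+b_o^2/a_o^2)<a_x$, where $a_o,b_o,\ell_\rho>0$ and a $C^1$ function $V_o(g)$ satisfy, on $\Omega$,*

$$
\nabla V_o^\top\rho^{\rm id}\le-a_o\|\rho^{\rm id}\|^2,\qquad
\|\nabla V_o\|\le b_o\|\rho^{\rm id}\|,\qquad
\|\rho^\star-\rho^{\rm id}\|\le\ell_\rho\|e\|. \tag{11}
$$

*Let $r^\star$ be the minimizer of $\sum_ic_i$ over $\mathbb R^p$, and let $g^\star:=1_N\otimes r^\star$. Then:*

*(i) $\eta_{ik}(y_i(t))\ge0$ for all $i,k$ and $t\ge0$.*

*(ii) $\eta_{ik}(r^\star)>0$ for all $i,k$. Thus $r^\star$ is the unique solution of (1), and $g^\star$ is a KKT point.*

*(iii) $(\chi(t),g(t))\to(\chi^\star(g^\star),g^\star)$. In particular, $e$, $y_i-g_i$ and $L_\otimes^\top g$ tend to zero, and $g_i,y_i\to r^\star$.*

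*(iv) $\rho^\star(\chi(t),g(t))\to0$, $\rho^{\rm id}(g(t))\to0$ and $\rho^{\rm id}(g^\star)=0$.*

**Proof.** Part (i) is Lemma 1. From now on let $t\ge T$.

*Step 1: dissipation.* We find a function $U(g)$, bounded on $\Omega$, and constants $\gamma,K$ with $b_x\gamma<a_x$ and

$$
\dot U\le-\|\rho^\star\|^2+\gamma\|e\|^2+K\|\delta\|. \tag{12}
$$

Under (a), take $U=2C$ and $\gamma=L_c^2$. By (7) and (10),

$$
2\nabla C^\top u\le-2\|u\|^2+2L_c\|e\|\|u\|\le-\|u\|^2+L_c^2\|e\|^2 .
$$

Now (12) follows from (9), since $\nabla C$ and $\delta$ are bounded.

Under (b), take $U=4V_o/a_o$ and $\gamma=2\ell_\rho^2(1+\kappa^2)$, where $\kappa:=b_o/a_o$. As in [1], the bounds (11) give

$$
\dot U\le-4\|\rho^{\rm id}\|^2+4\kappa\ell_\rho\|\rho^{\rm id}\|\|e\|\le-2\|\rho^{\rm id}\|^2+2\kappa^2\ell_\rho^2\|e\|^2 .
$$

Now (12) follows from $\|\rho^\star\|^2\le2\|\rho^{\rm id}\|^2+2\ell_\rho^2\|e\|^2$.

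*Step 2: integration.* Adding $b_x$ times (12) to (6) yields

$$
\frac{d}{dt}(V_x+b_xU)\le-(a_x-b_x\gamma)\|e\|^2+b_xK\|\delta\| .
$$

The functions $V_x$ and $U$ are bounded, and $\|\delta\|$ is integrable by (8). Hence $e\in L_2$, and then $\rho^\star\in L_2$ by (12). By (9) and (10), the function

$$
\phi:=\|e\|^2+\min\{\|Pq\|,\varepsilon\}^2
$$

is integrable in time. It is continuous on the compact set $\Omega$, and the velocity $(F,\rho^\star)$ is bounded, again by (9) and (10). So $\phi$ is uniformly continuous in time, and Barbalat's lemma gives $e\to0$ and $Pq\to0$. Consequently $\rho^\star\to0$ and, by (7), $P\nabla C(g)\to0$.

*Step 3: the limit.* Every limit point of $g$ now has the form $1_N\otimes r$ with $\sum_i\nabla c_i(r)=0$. Strong convexity gives $r=r^\star$, which proves (iii).

Lemma 2 gives $\eta_{ik}(r^\star)>0$. Since $\nabla C(g^\star)\in\mathcal A^\perp=\operatorname{range}L_\otimes$, the KKT conditions hold with all $\lambda_{ik}=0$. This proves (ii).

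Finally, the minimizer of the ideal QP under its equality constraint alone is $-P\nabla C(g)-\alpha_c\delta$. It vanishes at $g^\star$, where all ideal slacks are positive by Lemma 2. By continuity it satisfies the inequalities, and so equals $\rho^{\rm id}(g)$, at $g^\star$ and at $g(t)$ for large $t$. This completes (iv). ∎

### 4.3 Recovery of the original theorem

It remains to check that the hypotheses of [1] imply those of Theorem 1.

**Corollary 1 ([1, Theorem 2]).** *Let Assumptions 1–4 hold, and let the KKT system of the ideal QP be strongly regular at each reference in $\Omega$. Suppose that the value function $V_o$ of [1] and constants $a_o,b_o,\ell_\rho>0$ satisfy (11), with $V_o$ of class $C^1$. Suppose also that, for some $\varepsilon_o\in(0,1)$,*

$$
\bar a_x:=a_x-2b_x\ell_\rho^2>0,\qquad
2b_x\,\frac{b_o^2\ell_\rho^2}{4\varepsilon_oa_o}<(1-\varepsilon_o)a_o\bar a_x . \tag{13}
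$$

*Then conclusions (i)–(iv) of Theorem 1 hold.*

**Proof.** The KKT system of a QP is an affine generalized equation. By the definition of strong regularity [10], it remains solvable after every sufficiently small constant perturbation. Tighten each inequality by a small positive amount. The primal part of a solution is then strictly feasible, so Assumption 5 holds.

Divide the second inequality in (13) by $(1-\varepsilon_o)a_o$ and use $4\varepsilon_o(1-\varepsilon_o)\le1$. This gives $2b_x\ell_\rho^2b_o^2/a_o^2<a_x-2b_x\ell_\rho^2$, which is (b). ∎

Every hypothesis of the corollary is assumed in [1]. The first two bounds in (11) are its Assumption 3. The third defines the number $\ell_\rho$ in its gain condition (13), and is assumed in its Theorem 2 through the hypotheses of its Lemma 2. Conclusions (i)–(iv) contain all the conclusions of that theorem. There, the KKT property is asserted only for DSM-compatible limit points, and convergence to $r^\star$ only if, in addition, $\mathcal S$ is convex.

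**Remark 1 (When the value function is unnecessary).** If $\ell_\rho\ge L_c$, then $\bar a_x>0$ already implies (a). The proof then uses neither (11) nor the second inequality in (13). The constant constructed in [1] is $\ell_\rho=L_{\rm K}L_\Delta$, where $L_\Delta$ is an admissible value of $L_c$ and $L_{\rm K}$ is a Lipschitz constant of the QP minimizer in the QP data. As a function of $-q$, the minimizer is a projection onto a set with more than one point. So any $L_{\rm K}$ valid for all $q$ is at least $1$, and (a) applies. Condition (b) is included so that the corollary holds for every admissible choice of $\ell_\rho$.

**Remark 2 (Boundary optima).** By (ii), the hypotheses of Theorem 1, and hence those of [1, Theorem 2], fail whenever a safety constraint is active at the solution of (1). In particular, neither theorem covers the boundary optimum simulated in [1]. This limits the theorems and does not assert that the governor fails in that case.

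## 5 Conclusion and Future Work

We proved the convergence theorem of [1] from one geometric fact: under its hypotheses, the barrier constraints eventually admit a fixed ball of velocities. The resulting projection inequalities give convergence and optimality together, without sensitivity analysis, QP multipliers or compatibility conditions. Under the explicit condition $b_xL_c^2<a_x$, the value function is not needed either. Convergence to an optimum on the safety boundary is not settled here. Strict feasibility fails at such a point, so that case needs a different argument.
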